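\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{defi}[theo]{Definition}
\newtheorem{rem}[theo]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\K}{\mathcal K}
\newcommand{\Reg}{\operatorname{Reg}}

\title{Generic existence and non-existence in a mean field investment game with a terminal state constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a terminal state constraint creates or destroys equilibria. We work in the mean field game (MFG) of optimal investment of Campi, Di Persio and Vardanyan \cite{CDV}, in the incomplete case that their method leaves out: each stock has both an idiosyncratic volatility $\sigma>0$ and a common volatility $\sigma^0>0$. The drift is positive, and the quadratic criterion compares terminal wealth with $\theta\geq0$ times the population average plus a square-integrable benchmark driven by the common noise. Without constraint, there is a unique solution when $\theta$ lies outside an explicit interval $[\theta_-,\theta_+]\subset(1,\infty)$. Inside the interval there is none, both for the zero benchmark and for a Baire-generic one. With a floor on terminal wealth, there is a unique solution for $\theta<\theta_-$. Our main result is that the constrained game is solvable for a generic benchmark at every $\theta$ if and only if $\sigma^0\leq\sigma$. When $\sigma^0>\sigma$ and $\theta$ is large, it has no solution for a generic benchmark, although the unconstrained game has one for every benchmark. The threshold comes from a hypercontractivity-type estimate for nonnegative wealth processes, which holds exactly when $\sigma^0\leq\sigma$.
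\end{abstract}

{\small\noindent\textit{Keywords:} Mean field games, state constraints, common noise, relative performance, incomplete markets, hypercontractivity.\smallskip

\noindent\emph{AMS Mathematics Subject Classification 2020:} 49N80, 91G10, 60H30.}

\section{Introduction}

Mean field games (MFGs), which go back to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}, describe Nash equilibria among a large number of small players. In this paper, we study how a constraint on the terminal state affects the existence of such equilibria in a game of optimal investment with common noise.

In the underlying $N$-player game, agent $i$ trades a riskless asset with zero interest rate and one stock with return $b\,dt+\sigma\,dW^i_t+\sigma^0\,dW^0_t$. Her terminal wealth must stay above a floor $c$, and she compares it with the average wealth of the others. The limiting problem consists of two steps.
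\begin{enumerate}
\item (Optimality condition) Given a random variable $m_T$ depending on the common noise $W^0$ only, maximize
\begin{equation}\label{criterion}
\E\left[X_T-\frac\gamma2\big(X_T-\theta m_T-\zeta\big)^2\right]
\end{equation}
over the amount $\pi$ held in the stock, subject to
\[
dX_t=\pi_t\,(b\,dt+\sigma\,dW_t+\sigma^0\,dW^0_t),\qquad X_0=a,\qquad X_T\geq c .
\]
\item (Consistency condition) The optimal wealth satisfies $m_T=\E[X_T\mid\F^0_T]$.
\end{enumerate}
Here $\theta\geq0$ measures the concern for relative performance, and $\theta>1$ describes agents who aim at a multiple of the average. The random variable $\zeta\in L^2(\F^0_T)$ is an exogenous benchmark, such as a market index.

With $\zeta=0$ and $\theta<1$, this game was proposed by Campi, Di Persio and Vardanyan in \cite[Section 4]{CDV}. Following \cite{EPQ,JZ}, they take the terminal state as the control. This requires a complete market, so they solve the two cases $\sigma^0=0$ and $\sigma=0$. In both, the floor changes the equilibrium, but an equilibrium exists with or without it. We assume throughout that $b,\sigma,\sigma^0>0$, and we ask whether the floor can decide existence itself.

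It can do so in either direction. We call a property \emph{generic} if it holds for all $\zeta$ outside a meagre subset of $L^2(\F^0_T)$. We find explicit numbers $1<\theta_-<\theta_+$ for which the following statements hold.
\begin{itemize}
\item Without the floor, there is a unique solution for every $\zeta$ if $\theta\notin[\theta_-,\theta_+]$. If $\theta\in[\theta_-,\theta_+]$, there is no solution for $\zeta=0$, nor for generic $\zeta$ (Theorem \ref{band}).
\item With the floor, there is a unique solution for every $\zeta$ if $\theta<\theta_-$ (Theorem \ref{small}). This covers all the values of $\theta$ considered in \cite{CDV}.
\item If $\sigma^0\leq\sigma$, the floor creates equilibria: for every $\theta$, the constrained game has a stable solution for generic $\zeta$ (Theorem \ref{creates}).
\item If $\sigma^0>\sigma$, the floor destroys equilibria: for all large $\theta$, the constrained game has no solution for generic $\zeta$, nor for some explicit benchmarks of arbitrarily small norm (Theorem \ref{destroys}).
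\end{itemize}
The threshold is also visible for each fixed benchmark, including $\zeta=0$. If $\sigma^0\leq\sigma$, the best response iteration of the constrained game is always bounded, and the gain from deviating tends to zero along it. If $\sigma^0>\sigma$ and $\theta$ is large, the iteration is unbounded for a generic starting point. We do not decide whether the constrained game has an exact solution for the particular benchmark $\zeta=0$ when $\theta>\theta_-$; see Remark \ref{open}.

Investment under relative performance criteria was studied by Espinosa and Touzi \cite{ET}, and Frei and dos Reis \cite{FdR} gave examples with finitely many exponential investors and no equilibrium. The market above is that of Lacker and Zariphopoulou \cite{LZ}. For identical exponential investors, their equilibrium formula is singular only at $\theta=1+(\sigma/\sigma^0)^2$. For the criterion \eqref{criterion}, this point is replaced by the interval $[\theta_-,\theta_+]$ around it, which comes from continuous spectrum. Fu and Zhou \cite{FZ} allow random coefficients under weak interaction, and Shao, Xu and Zhang \cite{SXZ} consider competition under a mean-variance criterion.

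For general MFGs with common noise and uncontrolled volatilities, Carmona, Delarue and Lacker \cite{CDL} construct weak solutions, in which the conditional law need not be adapted to $W^0$. With controlled volatility, Jackson and Tangpi \cite{JT} and Bayraktar and Horikawa \cite{BH} prove well-posedness under monotonicity conditions and without state constraints. Our terminal cost is displacement monotone only for $\theta\leq1$, and all our solutions are adapted to the given Brownian motions.

The threshold has a simple heuristic explanation. Let $r^2=(\sigma^0)^2/(\sigma^2+(\sigma^0)^2)$. On an event of small probability $p$ on which $W^0$ follows a steep line, a fixed fraction of the agents can multiply their surplus over the floor by about $p^{-r^2}$. This contributes $p^{1-2r^2}$ to the second moment of the average wealth, and the exponent changes sign at $\sigma^0=\sigma$. Propositions \ref{key} and \ref{lottery} give the rigorous statements, including the critical case. They are the main new tools of the paper. The closest earlier result we know is Nelson's hypercontractivity theorem \cite{Nelson}, with its martingale proof by Neveu \cite{Neveu}. It applies to strategies that depend on the agent's own stock only, and for those there is no threshold (Section \ref{sec:info}).

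The paper is organized as follows. Section 2 rewrites the game in terms of projections in $L^2$. Section 3 solves the game without constraint, and Section 4 treats the constrained game. The appendix contains the proofs of Propositions \ref{key} and \ref{lottery}.

\section{Setting}

Let $W$ and $W^0$ be independent real Brownian motions on $[0,T]$. We denote by $(\F_t)$ the augmented filtration of the pair and by $(\F^0_t)$ that of $W^0$. The space $\mathcal H^2$ consists of the $(\F_t)$-progressive processes $q$ with $\E\int_0^Tq_t^2dt<\infty$, and $\mathcal S^2$ of the continuous adapted processes with square-integrable supremum. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2(\F_T)$, and $P_C$ for the projection onto a closed convex set $C$. We set
\[
H:=L^2(\F^0_T),\qquad \E^0:=\E[\,\cdot\mid\F^0_T].
\]
The following assumptions are in force throughout.
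\begin{enumerate}[label=(A\arabic*)]
\item $b,\sigma,\sigma^0,\gamma$ are positive constants, $0\leq c<a$, $\theta\geq0$ and $\zeta\in H$.
\item The admissible strategies are the processes $\pi\in\mathcal H^2$ (except in Section \ref{sec:info}).
\end{enumerate}
With $\Sigma:=(\sigma^2+(\sigma^0)^2)^{1/2}$, define
\[
r:=\frac{\sigma^0}\Sigma,\qquad \bar r:=\frac\sigma\Sigma,\qquad \rho:=\frac b\Sigma,\qquad B:=\bar rW+rW^0,\qquad S_t:=\rho t+B_t .
\]
Then $B$ is a Brownian motion, $r^2+\bar r^2=1$, and $\sigma^0\leq\sigma$ means $r^2\leq1/2$. From now on, $X$ denotes the surplus of the wealth over $c$. With $q:=\Sigma\pi$ and $x:=a-c>0$, it is given by
\begin{equation}\label{surplus}
X_t=x+\int_0^tq_s\,dS_s .
\end{equation}
The set of terminal gains and the set of feasible terminal surpluses are
\[
\G:=\Big\{\int_0^Tq_t\,dS_t:\ q\in\mathcal H^2\Big\},\qquad \K:=\{\xi\in x+\G:\ \xi\geq0\text{ a.s.}\}.
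\]

\begin{lemma}\label{basic}
Let $X$ be given by \eqref{surplus}, with any $x\in\mathbb R$ and $q\in\mathcal H^2$, and let $Y_t:=e^{-\rho B_t-\rho^2t/2}$.
\begin{enumerate}[(i)]
\item $\E[X_\tau^2]\leq e^{\rho^2T}\E[X_T^2]$ for every stopping time $\tau\leq T$.
\item $\E[Y_TX_T]=x$, and $X_T\geq0$ implies $X\geq0$ on $[0,T]$.
\item $\G$ is closed in $L^2(\F_T)$, and each of its elements comes from a unique $q$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $X,Y\in\mathcal S^2$ and
\[
d\big(e^{\rho^2t}X_t^2\big)=e^{\rho^2t}(q_t+\rho X_t)^2dt+2e^{\rho^2t}X_tq_t\,dB_t,\qquad d(Y_tX_t)=Y_t(q_t-\rho X_t)\,dB_t .
\]
Both stochastic integrals are martingales, which gives (i) and (ii). The first identity and (i) also bound the $\mathcal H^2$-norms of $q+\rho X$ and $X$, hence that of $q$, by a multiple of $\|X_T\|$. This proves (iii).
\end{proof}

Write $\xi$ for the terminal surplus and $m:=m_T-c$. Up to a term that does not depend on the control, the criterion \eqref{criterion} equals $-\frac\gamma2\|\xi-g-\theta m\|^2$, where
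\begin{equation}\label{g}
g:=\zeta+\frac1\gamma+(\theta-1)c\in H .
\end{equation}
Best responses are therefore projections, and the two conditions of the introduction take the following form.

\begin{defi}\label{def}
A solution of the constrained MFG is a random variable $\xi\in\K$ such that $\xi=P_\K(g+\theta\E^0\xi)$, or equivalently
\begin{equation}\label{VI}
\langle\xi-g-\theta\E^0\xi,\ \xi'-\xi\rangle\geq0\qquad\text{for all }\xi'\in\K .
\end{equation}
A solution of the unconstrained MFG is defined in the same way, with $x+\G$ in place of $\K$.
\end{defi}

The \emph{best response iteration} started at $m_0\in H$ is
\begin{equation}\label{iteration}
\xi_{k+1}:=P_\K(g+\theta m_k),\qquad m_{k+1}:=\E^0\xi_{k+1},\qquad k\geq0 .
\end{equation}
A solution $\xi$ is \emph{stable} if $\sup_k\|m_k-\E^0\xi\|\to0$ as $m_0\to\E^0\xi$ in $H$. The \emph{regret} of $\xi\in\K$ is the largest gain available to an agent who deviates when the population plays $\xi$:
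\[
\Reg(\xi):=\frac\gamma2\big(\|\xi-u\|^2-\|P_\K u-u\|^2\big),\qquad u=g+\theta\E^0\xi .
\]
It vanishes exactly at solutions. Since $g$ is a translate of $\zeta$, a property is generic in $\zeta$ if and only if it is generic in $g$.

\section{The game without constraint}

\subsection{FBSDE characterization}

We first reduce the game to a forward-backward stochastic differential equation (FBSDE) in the filtration of the common noise. The feedback in the proof is the classical one of mean-variance hedging \cite{DR,Schweizer}.

\begin{lemma}\label{lem:fbsde}
For any $x\in\mathbb R$ and $g\in H$, the solutions $\xi$ of the unconstrained MFG correspond one-to-one, through $M_T=\E^0\xi$, to the $(\F^0_t)$-adapted solutions $(M,V,z)\in\mathcal S^2\times\mathcal S^2\times\mathcal H^2$ of
\begin{equation}\label{FBSDE}
\begin{cases}
dM_t=p_t\,(\rho\,dt+r\,dW^0_t),\qquad p_t:=rz_t+\rho(V_t-M_t),\\
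dV_t=z_t\,(r\rho\,dt+dW^0_t),\\
M_0=x,\qquad V_T=g+\theta M_T .
\end{cases}
\end{equation}
\end{lemma}
\begin{proof}
For $u\in H$, let $(V,z)$ be the unique solution of the second equation with $V_T=u$. Let $X$ solve \eqref{surplus} with $q=rz+\rho(V-X)$. Then
\[
d(V-X)=-\rho(V-X)\,dS+z\,(dW^0-r\,dB),
\]
and $W^0-rB$ has zero covariation with $B$. By It\^o's formula, $e^{\rho^2t}(V_t-X_t)\int_0^tq'\,dS$ is a martingale for each $q'\in\mathcal H^2$. Hence $u-X_T\perp\G$, that is, $X_T=P_{x+\G}u$. Conditioning on $W^0$ shows that $\E^0X_t$ is the unique solution of the first equation in \eqref{FBSDE} starting at $x$. It remains to impose $u=g+\theta\E^0X_T$, which is the terminal condition.
\end{proof}

\subsection{An interval of non-existence}

For $y>1$, set
\[
\Psi(y):=\frac{\log y}{\bar r^2}-\log(y-1),\qquad\text{so that}\qquad \Psi'(y)=\frac{r^2y-1}{\bar r^2\,y(y-1)} .
\]
The function $\Psi$ decreases on $(1,r^{-2}]$, increases on $[r^{-2},\infty)$, and tends to $+\infty$ at both ends. We define $\theta_-<r^{-2}<\theta_+$ as the two roots of
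\begin{equation}\label{roots}
\Psi(\theta)=\Psi(r^{-2})+\rho^2T .
\end{equation}

\begin{theo}\label{band}
\begin{enumerate}[(i)]
\item If $\theta\notin[\theta_-,\theta_+]$, the unconstrained MFG has a unique solution for every $\zeta\in H$.
\item If $\theta\in[\theta_-,\theta_+]$, it has no solution for $\zeta=0$, and no solution for generic $\zeta$.
\item The nonzero spectrum of the self-adjoint nonnegative operator $A:=\E^0P_\G$ on $H$ is the interval $[1/\theta_+,1/\theta_-]$. This interval contains no eigenvalue.
\end{enumerate}
\end{theo}
\begin{proof}
\textbf{Step 1: decoupling.} For $\theta\neq r^{-2}$, consider the backward equation
\begin{equation}\label{riccati}
\dot\vartheta_t=-\frac{\rho^2\bar r^2\,\vartheta_t(\vartheta_t-1)}{1-r^2\vartheta_t},\qquad\vartheta_T=\theta .
\end{equation}
If $\theta\in[0,1]$, the solution stays in $[0,1]$. If $\theta>1$, then $\Psi(\vartheta_t)=\Psi(\theta)-\rho^2(T-t)$. Thus, as $t$ decreases, $\vartheta_t$ moves monotonically towards $r^{-2}$ and reaches it at
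\[
t^*:=T-\big(\Psi(\theta)-\Psi(r^{-2})\big)/\rho^2 .
\]
We have $t^*\geq0$ exactly when $\theta\in[\theta_-,\theta_+]$.

Let $[s,T]$ be an interval on which $\vartheta$ is defined and avoids $r^{-2}$. The linear change of variables
\[
\chi:=V-\vartheta M,\qquad\eta:=z-r\vartheta p=(1-r^2\vartheta)z-r\rho\vartheta(V-M)
\]
is bounded with bounded inverse there, and $(1-r^2\vartheta)p=\rho(\vartheta-1)M+r\eta+\rho\chi$. The drift of $\chi$ is $r\rho\eta-\rho\bar r^2\vartheta p-\dot\vartheta M$, in which the coefficient of $M$ vanishes by \eqref{riccati}. On $[s,T]$, the dynamics and the terminal condition in \eqref{FBSDE} are therefore equivalent to
\begin{equation}\label{decoupled}
\begin{aligned}
d\chi_t&=\Big(r\rho\eta_t-\frac{\rho\bar r^2\vartheta_t}{1-r^2\vartheta_t}(r\eta_t+\rho\chi_t)\Big)dt+\eta_t\,dW^0_t,\qquad\chi_T=g,\\
dM_t&=\frac{\rho(\vartheta_t-1)M_t+r\eta_t+\rho\chi_t}{1-r^2\vartheta_t}\,(\rho\,dt+r\,dW^0_t).
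\end{aligned}
\end{equation}
This is a linear backward equation followed by a linear forward equation, both with bounded coefficients. If $\theta\notin[\theta_-,\theta_+]$, we can take $s=0$, and (i) follows.

\smallskip\noindent
\textbf{Step 2: the homogeneous system.} Let $\theta\in[\theta_-,\theta_+]$. We claim that any solution of \eqref{FBSDE} with $g=0$ and arbitrary $M_0\in\mathbb R$ vanishes identically. It suffices to prove $M_T=0$. Indeed, this gives $V=z=0$, so $M$ is $M_0$ times a positive process, and $M_0=0$.

Suppose first that $\theta\neq r^{-2}$, so that $t^*\in[0,T)$. By \eqref{decoupled}, on $(t^*,T]$ we have $\chi=\eta=0$ and
\[
dM_t=\kappa_tM_t(\rho\,dt+r\,dW^0_t),\qquad\kappa_t:=\frac{\rho(\vartheta_t-1)}{1-r^2\vartheta_t}.
\]
Consequently, for $s>t^*$,
\[
\E[M_T^2]=\E[M_s^2]\,e^{\int_s^T(2\rho\kappa_t+r^2\kappa_t^2)dt},\qquad\E|M_T|=\E|M_s|\,e^{\int_s^T\rho\kappa_tdt}.
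\]
Since $\Psi''(r^{-2})>0$, the quantity $|\kappa_t|$ is of exact order $(t-t^*)^{-1/2}$ near $t^*$. So $\kappa$ is integrable and $\kappa^2$ is not. The first identity forces $\E[M_s^2]\to0$ as $s\downarrow t^*$, and the second then gives $M_T=0$.

Suppose now that $\theta=r^{-2}$. The process $J:=M-r^2V$ satisfies $J_T=0$ and $dJ=h\,dt+r\rho(V-M)\,dW^0$ for some $h\in\mathcal H^2$. Hence
\[
J_s+r\rho\int_s^T(V_t-M_t)\,dW^0_t=-\int_s^Th_t\,dt .
\]
The two terms on the left are orthogonal, so
\[
\frac{r^2\rho^2}{T-s}\,\E\int_s^T(V_t-M_t)^2dt\leq\E\int_s^Th_t^2\,dt .
\]
Letting $s\uparrow T$, we obtain $0=V_T-M_T=(\theta-1)M_T$. The claim is proved.

\smallskip\noindent
\textbf{Step 3: conclusion.} Let $\theta\in[\theta_-,\theta_+]$ and $\zeta=0$, so that $g$ is a constant. If \eqref{FBSDE} had a solution, adding $g/(\theta-1)$ to both $M$ and $V$ would give a solution of the homogeneous system with $M_0=a+1/(\gamma(\theta-1))>0$. This contradicts Step 2.

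For any $\theta>0$, the fixed point condition can be written in the variable $u=g+\theta\E^0\xi$ as
\[
(I-\theta A)u=g+\theta\,\E^0P_{x+\G}0 .
\]
By (i), $I-\theta A$ is bijective for $\theta\notin[\theta_-,\theta_+]$. For $\theta\in[\theta_-,\theta_+]$, it is injective by Step 2 with $x=0$, and we have just seen that it is not surjective. This proves (iii). By the open mapping theorem, a bounded operator on $H$ that is not surjective has meagre range, which completes (ii).
\end{proof}

\begin{cor}\label{norm}
For every $v\in\G$ we have $\theta_-\|\E^0v\|^2\leq\|v\|^2$, with equality only for $v=0$.
\end{cor}
\begin{proof}
Let $L:\G\to H$ be the restriction of $\E^0$. Then $A=LL^*$, so $\|L\|^2=\|A\|=1/\theta_-$. Equality for $v$ implies $v=\theta_-L^*Lv$, hence $Lv=\theta_-ALv$. As $1/\theta_-$ is not an eigenvalue, $Lv=0$ and $v=0$.
\end{proof}

\begin{rem}
If $\sigma=\sigma^0$, then \eqref{roots} gives $\theta_\pm=2/(1\mp\sqrt{1-e^{-\rho^2T}})$. For the value $\rho^2T=1/4$ used in the numerics of \cite{CDV}, the interval is approximately $[1.36,\,3.78]$. If $r\to0$ with $\rho$ fixed, then $\theta_+\to\infty$, while $\theta_-$ tends to $(1-e^{-\rho^2T})^{-1}$. The latter is the single pole of the unconstrained formula without common noise in \cite[Section 4]{CDV}.
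\end{rem}

\section{Existence of a MFG solution under the constraint}

\subsection{Existence and uniqueness below the interval}

Define $F(u):=\E^0P_\K u$ for $u\in H$. Solutions of the constrained MFG correspond to fixed points of $m\mapsto F(g+\theta m)$. For $\theta<1$, this map is a contraction simply because projections are nonexpansive. Corollary \ref{norm} gives a larger range.

\begin{theo}\label{small}
If $\theta<\theta_-$, the constrained MFG has a unique solution for every $\zeta\in H$. The solution is a Lipschitz function of $\zeta$, and the iteration \eqref{iteration} converges to it geometrically, with ratio at most $\theta/\theta_-$.
\end{theo}
\begin{proof}
For $u,u'\in H$, let $v:=P_\K u-P_\K u'\in\G$. Corollary \ref{norm} and the variational inequalities of the two projections give
\[
\theta_-\|\E^0v\|^2\leq\|v\|^2\leq\langle u-u',v\rangle\leq\|u-u'\|\,\|\E^0v\| .
\]
So $F$ is $1/\theta_-$-Lipschitz, and Banach's fixed point theorem applies. The fixed points for two benchmarks satisfy $(\theta_--\theta)\|m-m'\|\leq\|\zeta-\zeta'\|$, and $\xi=P_\K(g+\theta m)$ is then Lipschitz in $\zeta$ as well.
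\end{proof}

\subsection{The case $\sigma^0\leq\sigma$}

The next estimate says that agents who respect the floor cannot make the average wealth large in $L^2$ without making individual wealth much larger. Its proof is given in the appendix.

\begin{prop}\label{key}
If $\sigma^0\leq\sigma$, then $\|\E^0\xi\|/\|\xi\|\to0$ as $\|\xi\|\to\infty$ with $\xi\in\K$.
\end{prop}

\begin{theo}\label{creates}
Assume $\sigma^0\leq\sigma$, and let $\theta\geq0$.
\begin{enumerate}[(i)]
\item For every $\zeta\in H$ and every $m_0\in H$, the iteration \eqref{iteration} is bounded in $L^2$, and $\sum_{k\geq1}\Reg(\xi_k)<\infty$.
\item For generic $\zeta$, the constrained MFG has a stable solution.
\item If $\theta=\theta_-$, it has a unique solution for every $\zeta\in H$.
\item If $\theta>\theta_-$, it is not well posed: either some $\zeta$ has no solution or several, or the solution does not depend continuously on $\zeta$.
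\end{enumerate}
\end{theo}

Parts (ii) and (iii) give solutions at values of $\theta$ where, by Theorem \ref{band}, the unconstrained game has none. Part (iv) shows that the constant $\theta_-$ in Theorem \ref{small} cannot be increased when $\sigma^0\leq\sigma$.

For (ii), we use Asplund's theorem \cite{Asplund}: \emph{a continuous convex function on a Hilbert space is Fr\'echet differentiable on a dense $G_\delta$ set.} Obtaining minimizers of perturbed problems from such differentiability is a classical idea; see Ekeland and Lebourg \cite{EL}.

\begin{proof}
Introduce the potential
\[
\Phi_g(\xi):=\frac12\|\xi\|^2-\frac\theta2\|\E^0\xi\|^2-\langle g,\xi\rangle,\qquad\xi\in\K .
\]
Its first order condition for a minimum is \eqref{VI}. By Proposition \ref{key}, there is a constant $C$ such that $\theta\|\E^0\xi\|^2\leq\frac12\|\xi\|^2+2C$ on $\K$. Thus
\begin{equation}\label{coercive}
\Phi_g(\xi)\geq\frac14\|\xi\|^2-\|g\|\,\|\xi\|-C .
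\end{equation}
Moreover, if $\xi\in\K$ and $\xi':=P_\K(g+\theta\E^0\xi)$, expanding the squares gives
\begin{equation}\label{descent}
\Phi_g(\xi')=\Phi_g(\xi)-\frac1\gamma\Reg(\xi)-\frac\theta2\|\E^0(\xi'-\xi)\|^2 .
\end{equation}

\noindent\textbf{(i)} By \eqref{descent}, we have $\Phi_g(\xi_{k+1})\leq\Phi_g(\xi_k)-\Reg(\xi_k)/\gamma$ for $k\geq1$. Both assertions follow from \eqref{coercive}.

\smallskip\noindent\textbf{(ii)} The function $w(g):=-\inf_\K\Phi_g$ is finite by \eqref{coercive}. As a supremum of continuous affine functions, it is convex and lower semicontinuous, hence continuous on $H$. By Asplund's theorem, it suffices to treat a point $g$ at which $w$ has a Fr\'echet derivative $m\in H$.

Let $(\xi^n)$ be any minimizing sequence, and put $\varepsilon_n:=\Phi_g(\xi^n)+w(g)\to0$. For $h\in H$ we have $w(g+h)\geq w(g)-\varepsilon_n+\langle h,\E^0\xi^n\rangle$. Therefore, for every $s>0$,
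\[
s\,\|\E^0\xi^n-m\|\leq\varepsilon_n+\sup_{\|h\|=s}\big(w(g+h)-w(g)-\langle h,m\rangle\big).
\]
The last term is $o(s)$. Letting $n\to\infty$ and then $s\to0$, we find that
\begin{equation}\label{wellposed}
\E^0\xi^n\to m\quad\text{for every minimizing sequence }(\xi^n).
\end{equation}
By \eqref{descent}, the sequence $P_\K(g+\theta\E^0\xi^n)$ is again minimizing, and by \eqref{wellposed} it converges to $\hat\xi:=P_\K(g+\theta m)$. So $\hat\xi$ is a minimizer. Applying \eqref{wellposed} to the constant sequence $\hat\xi$ gives $\E^0\hat\xi=m$. Hence $\hat\xi$ is a solution.

If $m_0\to m$, then $\xi_1\to\hat\xi$, so $\sup_{k\geq1}\Phi_g(\xi_k)=\Phi_g(\xi_1)\to\inf_\K\Phi_g$. By \eqref{wellposed}, $\sup_k\|m_k-m\|\to0$, which is stability.

\smallskip\noindent\textbf{(iii)} By Corollary \ref{norm}, $\Phi_g$ is strictly convex on $\K$ when $\theta=\theta_-$. It is also continuous and coercive. It therefore has a unique minimizer, which is the only solution of \eqref{VI}.

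\smallskip\noindent\textbf{(iv)} Suppose that every $g\in H$ has exactly one solution, and that this solution is continuous in $g$. By the proof of (ii), it minimizes $\Phi_g$ for a dense set of $g$, hence for all $g$.

For $u\in H$, the variable $P_\K u$ is the solution associated with $g=u-\theta F(u)$. Take two such pairs $(u,g)$ and $(u',g')$ and add the two minimality inequalities. This gives $\langle g-g',F(u)-F(u')\rangle\geq0$, that is,
\[
\theta\|F(u)-F(u')\|^2\leq\langle u-u',F(u)-F(u')\rangle .
\]
So $F$ is $1/\theta$-Lipschitz. On the other hand, for $h\in H$ and $s>0$,
\[
\frac{F(x+sh)-F(x)}s=\E^0P_{\G_s}h,\qquad\G_s:=\{v\in\G:\ v\geq-x/s\}.
\]
As $s\downarrow0$, the closed convex sets $\G_s$ increase. Their union is dense in $\G$, as one sees by stopping a gains process when it leaves a large interval. Hence $P_{\G_s}h\to P_\G h$, and $\|Ah\|\leq\|h\|/\theta$. Since $\|A\|=1/\theta_-$, we conclude that $\theta\leq\theta_-$.
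\end{proof}

\subsection{The case $\sigma^0>\sigma$}

When the common volatility dominates, Proposition \ref{key} fails. There are feasible surpluses of arbitrarily large norm in which nobody owns more than a fixed multiple of the average. Set
\[
\beta:=\frac{5-2r^2}{16},\qquad\zeta^*:=\exp\big(\beta\,(W^0_T)^2/T\big).
\]
For $r^2>1/2$ we have $\beta<1/4$, so that $\zeta^*\in H$. The following result is proved in the appendix.

\begin{prop}\label{lottery}
Assume $\sigma^0>\sigma$. There exist $\delta\in(0,1)$, depending only on $\sigma^0/\sigma$, and a sequence $(e_n)$ in $\K$ such that
\[
\E^0e_n\geq\delta\,e_n\quad\text{a.s. for all }n,\qquad\text{and}\qquad\langle\zeta^*,e_n\rangle\to\infty .
\]
In particular, $\|e_n\|\to\infty$.
\end{prop}

We use the $e_n$ as positive test functions, in the spirit of Kaplan's eigenfunction method \cite{Kaplan}.

\begin{theo}\label{destroys}
Assume $\sigma^0>\sigma$, and let $\theta>1/\delta$, with $\delta$ as in Proposition \ref{lottery}.
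\begin{enumerate}[(i)]
\item For generic $\zeta$, the constrained MFG has no solution.
\item It has no solution if $\zeta\geq s\zeta^*$ for some $s>0$.
\item For every $\zeta\in H$, the iteration \eqref{iteration} is unbounded for all $m_0$ outside a meagre subset of $H$. In particular, no solution is stable.
\end{enumerate}
\end{theo}
\begin{proof}
We first show that the set
\[
\mathcal M:=\Big\{h\in H:\ \sup_n\,\langle h,e_n\rangle<\infty\Big\}
\]
is meagre. Any weak limit point $f$ of $e_n/\|e_n\|$ is nonnegative and, by Lemma \ref{basic}(ii), satisfies $\E[Y_Tf]=0$. So $e_n/\|e_n\|\to0$ weakly. If a closed set $\{h:\sup_n\langle h,e_n\rangle\leq j\}$ contained a ball of centre $h_0$ and radius $s>0$, we would have
\[
j\geq\langle h_0,e_n\rangle+s\|\E^0e_n\|\geq\langle h_0,e_n\rangle+s\delta\|e_n\| .
\]
Dividing by $\|e_n\|$ and letting $n\to\infty$ gives a contradiction. Thus $\mathcal M$ is meagre.

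We shall use two inequalities. For $u\in H$ and $\xi=P_\K u$, the variational inequality of the projection, tested at $e_n$, reads
\begin{equation}\label{test}
\langle\xi,e_n\rangle\geq\langle u,e_n\rangle-\langle u-\xi,\xi\rangle .
\end{equation}
Since every $\xi\in\K$ is nonnegative, we also have
\begin{equation}\label{positive}
\langle\E^0\xi,e_n\rangle=\langle\xi,\E^0e_n\rangle\geq\delta\langle\xi,e_n\rangle\geq0 .
\end{equation}

\noindent\textbf{(i)--(ii)} Let $\xi$ be a solution and $u=g+\theta\E^0\xi$. As $\theta\delta>1$, inequalities \eqref{test} and \eqref{positive} give $\langle g,e_n\rangle\leq\langle u-\xi,\xi\rangle$ for all $n$. So $g\in\mathcal M$, which proves (i). If $\zeta\geq s\zeta^*$, then $g\geq s\zeta^*$ by \eqref{g}, because $\theta>1$ and $c\geq0$. Hence $g\notin\mathcal M$, which proves (ii).

\smallskip\noindent\textbf{(iii)} Suppose that $(m_k)$ is bounded. Then $(\xi_k)$ is bounded too. Put $\alpha:=\theta\delta>1$ and, for fixed $n$, put $y_k:=\langle\xi_k,e_n\rangle$. By \eqref{test} and \eqref{positive}, there is a constant $C$, independent of $k$ and $n$, such that
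\[
y_1\geq\langle g+\theta m_0,e_n\rangle-C,\qquad y_{k+1}\geq\alpha y_k+\langle g,e_n\rangle-C\quad(k\geq1).
\]
With $y^*:=(C-\langle g,e_n\rangle)/(\alpha-1)$, the second inequality becomes $y_{k+1}-y^*\geq\alpha(y_k-y^*)$. Since $(y_k)$ is bounded, we must have $y_1\leq y^*$. Together with the first inequality, this yields
\[
\Big\langle\theta m_0+\frac\alpha{\alpha-1}\,g,\ e_n\Big\rangle\leq\frac{\alpha C}{\alpha-1}\qquad\text{for all }n .
\]
So $\theta m_0$ belongs to a fixed translate of the meagre set $\mathcal M$. Finally, the complement of a meagre set is dense, which rules out stability.
\end{proof}

Since $H$ is not meagre in itself, Theorems \ref{band}, \ref{creates} and \ref{destroys} combine into the following answer to our question.

\begin{cor}
The constrained MFG has, for every $\theta\geq0$, a solution for generic $\zeta$ if and only if $\sigma^0\leq\sigma$. Moreover:
\begin{enumerate}[(i)]
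\item if $\sigma^0\leq\sigma$ and $\theta\in[\theta_-,\theta_+]$, then for generic $\zeta$ the constrained MFG has a solution and the unconstrained MFG has none;
\item if $\sigma^0>\sigma$ and $\theta>\max(\theta_+,1/\delta)$, then for generic $\zeta$ the unconstrained MFG has a solution and the constrained MFG has none.
\end{enumerate}
\end{cor}

\begin{rem}\label{open}
Two questions remain open. For $\theta>\theta_-$, we do not know whether the constrained MFG with $\zeta=0$ has an exact solution, although Theorems \ref{creates}(i) and \ref{destroys}(iii) apply to this benchmark. For $\sigma^0>\sigma$, the range $\theta_-\leq\theta\leq1/\delta$ is not covered, and we have not tried to optimize $\delta$.
\end{rem}

\subsection{On the role of information}\label{sec:info}

As in \cite{CDV}, our agents observe $W$ and $W^0$ separately. If $\xi$ depends only on the path of $B$, Nelson's theorem \cite{Nelson,Neveu} gives $\|\E^0\xi\|\leq\|\xi\|_{L^{1+r^2}}$, which is a gain of integrability for every $r<1$. Accordingly, the obstruction disappears when each agent sees only her own stock. The next result covers $\zeta=0$ and the benchmarks $s\zeta^*$ of Theorem \ref{destroys}(ii).

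\begin{prop}
Suppose that strategies must be adapted to the filtration $(\F^B_t)$ of $B$, and that $\zeta\in H$ is a function of $W^0_T$. Then the constrained MFG has a solution for all $\theta\geq0$ and all $\sigma,\sigma^0>0$.
\end{prop}
\begin{proof}
Solving a linear backward equation in $(\F^B_t)$ shows that the feasible set is now
\[
\K^B=\{\xi\in L^2(\F^B_T):\ \xi\geq0,\ \E[Y_T\xi]=x\}.
\]
Let $\K^1$ consist of those elements of $\K^B$ that are functions of $B_T$. The operator $\E^0$ sends the $j$-th Hermite polynomial of $B_T/\sqrt T$ to $r^j$ times that of $W^0_T/\sqrt T$. It is therefore compact on the square-integrable functions of $B_T$.

As in the proof of Theorem \ref{destroys}, $\xi/\|\xi\|\to0$ weakly when $\|\xi\|\to\infty$ in $\K^1$. By compactness, $\Phi_g$ is coercive and weakly sequentially lower semicontinuous on $\K^1$. So it has a minimizer $\xi$, which satisfies \eqref{VI} for all $\xi'\in\K^1$.

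Now let $\xi'\in\K^B$. Since $W^0_T-rB_T$ is independent of $B$, and $Y_T$ is a function of $B_T$, we have
\[
\E[\xi'\mid B_T,W^0_T]=\E[\xi'\mid B_T]\in\K^1 .
\]
As $\xi-g-\theta\E^0\xi$ is a function of $(B_T,W^0_T)$, inequality \eqref{VI} extends to $\xi'$.
\end{proof}

\appendix
\section{Proofs of the two estimates}

In this appendix, we prove Propositions \ref{key} and \ref{lottery}. In the first proof, the idea of using a product of powers of two martingales is taken from Neveu \cite{Neveu}.

\begin{proof}[\textup{\textbf{Proof of Proposition \ref{key}}}]
Dividing by $\|\xi\|$, we consider a process $X=y+\int q\,dS$ with $X_T\geq0$, $\|X_T\|=1$ and $y=x/\|\xi\|$. By Lemma \ref{basic}, $X\geq0$. Since $\E^0X_T\geq0$,
\[
\|\E^0X_T\|=\sup\big\{\E[X_TN]:\ N\in H,\ N>0,\ \|N\|=1\big\}.
\]
We fix such an $N$. We shall bound $\E[X_TN]$ by a quantity that tends to zero with $y$, uniformly in $X$ and $N$.

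\smallskip\noindent
\textbf{Step 1: two changes of measure.} By martingale representation in $(\F^0_t)$,
\[
D_t:=\E[N^2\mid\F^0_t]=\exp\Big(\int_0^t\nu_s\,dW^0_s-\frac12\int_0^t\nu_s^2\,ds\Big),
\]
where $\nu$ is $(\F^0_t)$-progressive and $\int_0^T\nu_s^2ds<\infty$ a.s. Let $Z:=\exp\big(-\frac\rho{\bar r}W_T-\frac{\rho^2T}{2\bar r^2}\big)$, and define
\[
d\Q:=D_T\,d\PP,\qquad d\Q^*:=D_TZ\,d\PP .
\]
As $Z$ is independent of $\F^0_T$, the measure $\Q^*$ is a probability, and $\E^{\Q^*}[Z^{-2}]=\E[Z^{-1}]=e^{\rho^2T/\bar r^2}$. By the Cauchy--Schwarz inequality, every event $E$ satisfies
\begin{equation}\label{contiguity}
\Q(E)\leq e^{\rho^2T/(2\bar r^2)}\,\Q^*(E)^{1/2}.
\end{equation}
Under $\Q^*$, the processes $W^*_t:=W_t+\rho t/\bar r$ and $\widetilde W^0_t:=W^0_t-\int_0^t\nu_sds$ form a two-dimensional Brownian motion. Because the density is a product, $W^*$ is independent of $\F^0_T$ under $\Q^*$. Note that $S=\bar rW^*+rW^0$.

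Set $R:=X/\sqrt D$. Then $\E[X_TN]=\E^\Q[R_T]$ and $\E^\Q[R_T^2]=1$. For every stopping time $\tau\leq T$, Lemma \ref{basic}(i) gives $\E^\Q[R_\tau^2]=\E[X_\tau^2]\leq e^{\rho^2T}$. Hence $\Q(\sup_tR_t>K^2)\leq e^{\rho^2T}K^{-4}$ for $K\geq1$. With
\[
E_K:=\Big\{\sup_{t\leq T}R_t\leq K^2,\ R_T\geq K^{-2}\Big\},
\]
we obtain
\begin{equation}\label{reduction}
\E[X_TN]\leq K^{-2}+\Q(R_T\geq K^{-2})^{1/2}\leq K^{-2}+\big(e^{\rho^2T}K^{-4}+\Q(E_K)\big)^{1/2}.
\end{equation}

\noindent
\textbf{Step 2: a factorization of $R$.} Define
\[
G_t:=\frac{r\bar r}2\int_0^t\nu_s\,dW^*_s,\qquad
\Pi_t:=\exp\Big(r\int_0^t\nu_s\,dS_s-\frac{r^2}2\int_0^t\nu_s^2\,ds\Big)=e^{2G_t}D_t^{r^2}.
\]
In terms of the $\Q^*$-Brownian motion $\widetilde B:=\bar rW^*+r\widetilde W^0$, we have
\[
dX=q\,(r\nu\,dt+d\widetilde B),\qquad d(1/\Pi)=-(r\nu/\Pi)\,d\widetilde B,\qquad d(1/D)=-(\nu/D)\,d\widetilde W^0 .
\]
So $X/\Pi$ and $1/D$ are nonnegative local martingales under $\Q^*$, hence supermartingales. Furthermore,
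\[
\sqrt R=U\,e^{G},\qquad\text{where}\qquad U:=(X/\Pi)^{1/2}\,(1/D)^{(1-2r^2)/4}.
\]
The assumption $\sigma^0\leq\sigma$ enters here. It makes both exponents nonnegative, and their sum is at most one. Thus $U$ is a concave nondecreasing function of two supermartingales. By Jensen's inequality, $U$ is a $\Q^*$-supermartingale, with $U_0=\sqrt y$.

\smallskip\noindent
\textbf{Step 3: $G$ rarely ends near its maximum.} Let $\overline G:=\max_{t\leq T}G_t$. Under $\Q^*$ and conditionally on $\F^0_T$, the process $G$ is a Brownian motion with a deterministic time change. If its total variance is positive, the reflection principle shows that the density of $(\overline G,\overline G-G_T)$ on $(0,\infty)^2$ depends only on the sum of the two coordinates. The ratio of the second coordinate to this sum is then uniform on $(0,1)$. If the total variance is zero, then $\overline G=0$. Therefore
\begin{equation}\label{uniform}
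\Q^*\big(\overline G>0,\ \overline G-G_T\leq\eta\,\overline G\big)\leq\eta\qquad\text{for all }\eta>0 .
\end{equation}

\noindent
\textbf{Step 4: the probability of $E_K$.} Fix an integer $n\geq2$, and let $\tau_j$ be the first time at which $G$ hits the integer $j$. Consider the events
\[
\Omega_0:=\{U_T\geq e^{-n}/K\},\qquad
\Omega_j:=\{\tau_j\leq T,\ U_{\tau_j}\leq Ke^{-j},\ U_T\geq j^2Ke^{-j}\},\quad j\geq n .
\]
Since $U$ is a nonnegative supermartingale, $\Q^*(\Omega_0)\leq Ke^n\sqrt y$ and $\Q^*(\Omega_j)\leq j^{-2}$.

Take an outcome in $E_K$ that belongs to none of these events. From $U_Te^{G_T}\geq1/K$ we get $G_T>n$, so that $j:=\lfloor\overline G\rfloor\geq n$. At time $\tau_j\leq T$ we have $U_{\tau_j}e^j\leq K$. As the outcome is not in $\Omega_j$,
\[
e^{-G_T}/K\leq U_T<j^2Ke^{-j}.
\]
It follows that
\[
\overline G-G_T\leq1+2\log(K\overline G)\leq\frac{1+2\log(Kn)}n\,\overline G,
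\]
because $s\mapsto(1+2\log(Ks))/s$ decreases on $[2,\infty)$. By \eqref{uniform},
\[
\Q^*(E_K)\leq Ke^n\sqrt y+\frac1{n-1}+\frac{1+2\log(Kn)}n .
\]
This bound depends on neither $X$ nor $N$. Insert it into \eqref{contiguity} and \eqref{reduction}. Letting $y\to0$, then $n\to\infty$, and finally $K\to\infty$ completes the proof.
\end{proof}

\begin{proof}[\textup{\textbf{Proof of Proposition \ref{lottery}}}]
In the strategy below, each agent takes a highly leveraged position, which she reduces as her surplus approaches a growing cap. All agents stop trading when $W^0$ leaves a narrow tube around a line of slope $n$. Set
\[
\varepsilon:=\frac{2r^2-1}{16}>0,\qquad\lambda:=\frac{r^2}2-\varepsilon>0,\qquad\ell:=\frac{\pi}{\sqrt{8\varepsilon}},
\]
where $\pi$ is now the usual constant. Note that $\beta=\frac14-\varepsilon$.

\smallskip\noindent
\textbf{Step 1: the strategy.} For $n\geq1$, let $R$ solve
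\[
dR_t=rn\,R_t(1-R_t)\,dS_t-\lambda n^2R_t\,dt,\qquad R_0=\tfrac12 .
\]
This equation has a solution with values in $(0,1)$. To see this, replace $R(1-R)$ by its positive part, which is Lipschitz. The resulting process solves a homogeneous linear equation with bounded coefficients, so it is positive. Then $1-R$ solves a linear equation with bounded coefficients and a positive source term, so it is positive too.

Define the cap $C_t:=2xe^{\lambda n^2t}$, and let
\[
\tau:=\inf\{t:\ |W^0_t-nt|\geq\ell/n\}\wedge T,\qquad e_n:=C_\tau R_\tau .
\]
We have $C_0R_0=x$ and $d(CR)=rn\,CR(1-R)\,dS$, with a bounded integrand. Hence $e_n\in\K$ and $e_n\leq C_\tau$.

\smallskip\noindent
\textbf{Step 2: the average stays comparable to the cap.} By It\^o's formula, $O:=(1-R)/R$ satisfies
\[
dO_t=-rn\,O_t\,dS_t+n^2\big(\lambda+r^2(1-R_t)\big)O_t\,dt+\lambda n^2dt,\qquad O_0=1 .
\]
Variation of constants gives
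\[
O_\tau=e^{\Xi_\tau}+\lambda n^2\int_0^\tau e^{\Xi_\tau-\Xi_s}ds,\qquad
\Xi_t:=-rnS_t+n^2\int_0^t\Big(\lambda+\frac{r^2}2-r^2R_s\Big)ds .
\]
For $s\leq\tau$ we have $W^0_\tau-W^0_s\geq n(\tau-s)-2\ell/n$. Using also $\rho>0$, $R>0$ and $\lambda+r^2/2=r^2-\varepsilon$, we get
\[
\Xi_\tau-\Xi_s\leq2\ell-\varepsilon n^2(\tau-s)-r\bar rn(W_\tau-W_s)\leq2\ell+\Theta-\frac\varepsilon2n^2(\tau-s),
\]
where
\[
\Theta:=\sup_{s\leq\tau}\Big\{-r\bar rn(W_\tau-W_s)-\frac\varepsilon2n^2(\tau-s)\Big\}.
\]
Therefore $O_\tau\leq e^{2\ell+\Theta}(1+2\lambda/\varepsilon)\leq e^{2\ell+\Theta}/\varepsilon$.

Conditionally on $\F^0_T$, the time $\tau$ is deterministic and $W$ is a Brownian motion. By time reversal, $\Theta$ is dominated in law by the all-time supremum of a Brownian motion with variance rate $r^2\bar r^2n^2$ and drift $-\varepsilon n^2/2$. This supremum is exponentially distributed with parameter $\varepsilon/(r\bar r)^2\geq4\varepsilon$. So $\PP(\Theta\leq1/\varepsilon\mid\F^0_T)\geq1-e^{-4}>\frac12$. Since $R=1/(1+O)$,
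\[
\E^0R_\tau\geq\delta:=\frac12\Big(1+\frac{e^{2\ell+1/\varepsilon}}\varepsilon\Big)^{-1}.
\]
The constant $\delta$ depends only on $r$. As $C_\tau$ is $\F^0_T$-measurable,
\begin{equation}\label{cap}
\E^0e_n\geq\delta\,C_\tau\geq\delta\,e_n .
\end{equation}

\noindent
\textbf{Step 3: growth.} Let $E_n:=\{\sup_{t\leq T}|W^0_t-nt|<\ell/n\}$. For $h>0$, stop the martingale $e^{\pi^2t/(8h^2)}\cos(\pi W^0_t/(2h))$ when $|W^0|$ reaches $h$. This shows that
\[
\PP\Big(\sup_{t\leq T}|W^0_t|<h\Big)\geq e^{-\pi^2T/(8h^2)}.
\]
Taking $h=\ell/n$ and applying the Cameron--Martin formula, we obtain
\[
\PP(E_n)=\E\Big[e^{-nW^0_T-n^2T/2};\ \sup_{t\leq T}|W^0_t|<\ell/n\Big]\geq e^{-\ell-(\frac12+\varepsilon)n^2T}.
\]
On $E_n$ we have $\tau=T$ and $(W^0_T)^2/T\geq n^2T-2\ell$. By \eqref{cap},
\[
\langle\zeta^*,e_n\rangle\geq\delta\,C_T\,\E[\zeta^*;E_n]\geq2x\delta\,e^{-(1+2\beta)\ell}\exp\Big(\big(\beta+\lambda-\tfrac12-\varepsilon\big)n^2T\Big).
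\]
Finally, $\beta+\lambda-\frac12-\varepsilon=\frac{2r^2-1}4-3\varepsilon=\varepsilon>0$, so the right-hand side tends to infinity.
\end{proof}

\end{document}
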